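# Directional differentiability under equilibrium and penalty constraints with a frozen adjoint state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovtunenko and Kunisch computed the directional derivative of a convex objective constrained by an equilibrium equation, which is linearized at a reference solution by a symmetric coercive operator. We give a short proof of their theorem from a subset of its assumptions. The adjoint state is kept fixed, the uniform boundedness principle controls the state, and two tangent inequalities yield the derivative. The argument also covers penalty constraints, after two necessary corrections to the statement. It gives the shape derivative for the linearized cohesive crack model when the cohesion is small and the data are differentiable along the flow.

*2020 Mathematics Subject Classification.* 49J40, 49K40, 49Q10.

*Key words and phrases.* Directional derivative, adjoint state, penalization, shape optimization.

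## 1. Introduction

This paper gives a short proof of the main differentiability theorem of Kovtunenko and Kunisch [8, Theorem 2.1]. The theorem concerns a convex objective $j(s)$, evaluated at the solution $u_s$ of a linearized, symmetric and coercive state equation. Under continuity and semicontinuity assumptions, it identifies $\partial_+j(0)$ with the partial derivative of the Lagrangian in $s$. Labels quoted from [8] refer to its preprint version.

The proof in [8], like that in [7], rests on the minimax method of Correa and Seeger [1], see also [4, Chapter 10]. Saddle points are constructed for every $s$ and bounded uniformly. A weakly convergent subsequence is extracted, shown to converge strongly, and inserted into two minimax estimates. These steps are then repeated for the penalized problem.

Other methods ask for properties that are not assumed in [8]. The implicit function approach [9] needs a state operator of class $C^1$ in norm. The averaged adjoint method [10] needs control of an additional family of adjoint states. Closest to our argument are the approaches with an unperturbed adjoint state, due to Ito, Kunisch and Peichl [6], Delfour [3] and Sturm [11]. They lead to a remainder, which is handled by assuming that it has a limit, or by a second-order bound together with a Hölder estimate for the state.

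We take the fixed adjoint state from these works. The comparison of two minima in (2.4) below is Danskin's envelope argument [2], and its left half also occurs in [1, 4, 8]. What we add is that the remainder vanishes under the assumptions of [8] as they stand. The textbook uniform boundedness principle supplies the estimate for the state, and convexity replaces the second-order bound.

The paper has three parts.

(i) *Equilibrium constraints.* Lemma 2.1 and Theorem 2.1 contain the whole argument. Given the reference solution, they use no minimax theorem, weak compactness or perturbed adjoint state. Theorem 2.2 deduces [8, Theorem 2.1] without its assumptions (E4), (E5), (J3), (E\*4), (E\*5) and without the second inequality in (L1).

(ii) *Penalty constraints.* Theorem 3.1 obtains [8, Theorem 3.1] by adding two operators. The statement in [8] omits the derivative of one term and has a wrong constant in a coercivity assumption. We correct both, and Appendix A shows that the corrections are needed.

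(iii) *Shape derivative.* Theorem 4.1 gives the formula of [8, Theorem 4.1], under the same smallness condition and with the required regularity of the data made explicit.

The limit $\varepsilon\to0^+$ and the boundary form of the shape derivative [8, Theorems 3.2 and 4.2] are separate results and are not treated here.

## 2. Directional derivative under equilibrium constraints

Let $V$ be a real Banach space and $I=[0,s_0)$. All functions and derivatives are finite, and limits in $s$ are taken as $s\to0^+$. For $A_s\in\mathscr L(V,V^*)$, $b_s\in V^*$ and $F_s:V\to\mathbb R$ we put
$$
L(s,u,v):=F_s(u)-\langle A_su+b_s,v\rangle. \tag{2.1}
$$
The first assumption is the following.

**(H1)** $A_s$ is symmetric, and $\langle A_su,u\rangle\ge a\|u\|^2$ with $a>0$ independent of $s\in I$.

Then $\langle A_s\cdot,\cdot\rangle$ is an inner product with an equivalent norm. By the Riesz theorem $A_s$ is invertible, and $\|A_s^{-1}\|\le1/a$. We define the *state* and the *objective* by
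$$
u_s:=-A_s^{-1}b_s,\qquad j(s):=F_s(u_s),
$$
and assume further:

**(H2)** For all $u,v\in V$, the function $L(\cdot,u,v)$ has a right derivative $\dot L(u,v)$ at $0$.

**(H3)** $F_s$ is convex and Gateaux differentiable, and $F_s'(u_s)\to F_0'(u_0)$ in $V^*$.

The *adjoint state* is $v_0:=A_0^{-1}F_0'(u_0)$.

**Lemma 2.1.** *Under (H1) and (H2) we have $\|u_s-u_0\|=O(s)$. If (H3) also holds, then*
$$
e_s:=F_s'(u_s)-A_sv_0\to0\quad\text{in }V^*. \tag{2.2}
$$

*Proof.* Fix $w\in V$ and let $r_s(w):=(A_s-A_0)w+b_s-b_0$. Since $\langle A_sw+b_s,v\rangle=L(s,w,0)-L(s,w,v)$, the quotient $\langle r_s(w),v\rangle/s$ converges for every $v$, by (H2). The uniform boundedness principle, applied along any sequence $s_k\to0^+$, gives $\|r_s(w)\|=O(s)$. Both claims now follow from
$$
u_s-u_0=-A_s^{-1}r_s(u_0),\qquad e_s=F_s'(u_s)-F_0'(u_0)-r_s(v_0)+r_s(0).\qquad\square
$$

**Theorem 2.1.** *Assume (H1)–(H3) and*

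**(H4)** $\displaystyle\liminf_{s\to0^+}\frac{L(s,u_s,v_0)-L(0,u_s,v_0)}{s}\ge\dot L(u_0,v_0)$.

*Then*
$$
\partial_+j(0):=\lim_{s\to0^+}\frac{j(s)-j(0)}s=\dot L(u_0,v_0). \tag{2.3}
$$

*Proof.* The function $G_s:=L(s,\cdot,v_0)$ is convex, with $G_s(u_s)=j(s)$ and $G_s'(u_s)=e_s$. Also $e_0=0$. A convex function lies above its tangents, so
$$
G_0(u_s)\ge j(0),\qquad G_s(u_0)\ge j(s)-\langle e_s,u_s-u_0\rangle.
$$
Hence
$$
G_s(u_s)-G_0(u_s)\le j(s)-j(0)\le G_s(u_0)-G_0(u_0)+\langle e_s,u_s-u_0\rangle. \tag{2.4}
$$
The last term is $o(s)$ by Lemma 2.1. Divide by $s$, and use (H4) on the left and (H2) on the right. $\square$

The result in [8] is phrased in terms of saddle points. The next lemma translates into that language.

**Lemma 2.2.** *Assume (H1)–(H3) and put $v_s:=A_s^{-1}F_s'(u_s)$. Then $(u_s,v_s)$ is the only saddle point of $L(s,\cdot,\cdot)$, the saddle value $l(s)$ equals $j(s)$, and $(u_s,v_s)\to(u_0,v_0)$ in $V^2$.*

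*Proof.* As $L$ is convex in $u$ and affine in $v$, its saddle points are its critical points. These are the solutions of $A_su+b_s=0$ and $A_sv=F_s'(u)$. The value there is $F_s(u_s)$. Finally, $v_s-v_0=A_s^{-1}e_s$, and Lemma 2.1 applies. $\square$

We turn to the setting of [8]. Let $X$ be a Banach space, $M\in\mathscr L(V,X)$ and $\mathcal J:I\times X\to\mathbb R$. Let the energy $\mathcal E:I\times V\to\mathbb R$ be Gateaux differentiable in $u$, and let the *reference solution* $u_0$ satisfy $\mathcal E'(0,u_0)=0$. Suppose that $\mathcal E''(s,ru_0)\in\mathscr L(V,V^*)$ exists and is continuous in $r\in[0,1]$. These are assumptions (E1) and (E\*1) of [8].

The operator denoted there by $(\mathcal E')^\star(s,u_0)$ is
$$
\langle E_sv,w\rangle:=\int_0^1\langle\mathcal E''(s,ru_0)w,v\rangle\,dr.
$$
The fundamental theorem of calculus gives
$$
\langle E_sv,u_0\rangle=\langle\mathcal E'(s,u_0)-\mathcal E'(s,0),v\rangle. \tag{2.5}
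$$
With the argument $u_0$ suppressed, the Lagrangian of [8] is
$$
\mathcal L(s,u,v):=\mathcal J(s,Mu)-\langle E_sv,u\rangle-\langle\mathcal E'(s,0),v\rangle.
$$
The state $u_s$ solves $\langle E_sv,u_s\rangle+\langle\mathcal E'(s,0),v\rangle=0$ for all $v\in V$, and $j(s)=\mathcal J(s,Mu_s)$. We use only the following assumptions from [8].

**(E\*2), (E\*3)** $E_s$ is symmetric, and $\langle E_su,u\rangle\ge\underline a^\star\|u\|^2-\langle f^\star,u\rangle$ for some $\underline a^\star>0$ and $f^\star\in V^*$.

**(J1), (J2), (J4)** $\mathcal J(s,\cdot)$ is Gateaux differentiable and convex, and $\mathcal J'(s,Mu_s)\to\mathcal J'(0,Mu_0)$ in $X^*$.

**(L1), first half.** $\partial\mathcal L/\partial s$ exists on $I\times V^2$. Whenever saddle points $(u_{s_k},v_{s_k})$ converge strongly to $(u_0,v_0)$ with $s_k\to0^+$,
$$
\liminf_{r,s_k\to0^+}\frac{\partial\mathcal L}{\partial s}(r,u_{s_k},v_0)\ge\frac{\partial\mathcal L}{\partial s}(0,u_0,v_0).
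$$

**Theorem 2.2** ([8, Theorem 2.1])**.** *Under these assumptions,*
$$
\partial_+j(0)=\partial_+l(0)=\frac{\partial\mathcal L}{\partial s}(0,u_0,v_0).
$$
*Here $(u_0,v_0)$ is the unique saddle point at $s=0$. It consists of the reference solution and the solution of*
$$
\langle E_0v_0,u\rangle=\langle\mathcal J'(0,Mu_0),Mu\rangle\quad\text{for all }u\in V.
$$

*Proof.* Take $A_s=E_s$, $b_s=\mathcal E'(s,0)$ and $F_s=\mathcal J(s,M\cdot)$, so that $L=\mathcal L$. Adding (E\*3) for $u$ and for $-u$ cancels $f^\star$ and gives (H1). By (2.5), the reference solution is the state at $s=0$. Assumptions (H2) and (H3) are contained in (L1) and (J1), (J2), (J4).

By Lemma 2.2, the inequality in (L1) applies to every sequence $s_k\to0^+$. By the mean value theorem, the quotient in (H4) equals $\frac{\partial\mathcal L}{\partial s}(r,u_s,v_0)$ for some $r\in(0,s)$. Thus (H4) holds, and Theorem 2.1 and Lemma 2.2 give the claim. $\square$

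If the inequality in (L1) is assumed along one sequence only, the same proof gives the limit (2.3) along that sequence.

**Remark 2.1.** The assumptions are formulated at $u_0$, so the reference solution belongs to the data. Its existence is classical [5]. Let $V$ be separable and reflexive; reflexivity is forced by (H1). Let $T:V\to V^*$ be sequentially weakly continuous, with $\langle Tu,u\rangle>0$ for $\|u\|=R$. Brouwer's theorem provides Galerkin solutions of $Tu=0$ in the ball of radius $R$, and a weak subsequential limit solves $Tu=0$. Assumptions (E2), (E3) of [8] give these properties for $T=\mathcal E'(0,\cdot)$, and (B1), (B2) extend them to equation (3.1) below. We need these four assumptions for nothing else.

## 3. Directional derivative under penalty constraints

Let $H$ be a Banach space and $B(s)\in\mathscr L(V,H)$. For fixed $\varepsilon>0$, let $\beta_\varepsilon:I\times H\to H^*$ be a penalty for the constraint $B(s)u\ge0$. The reference solution $u_0^\varepsilon$ now satisfies
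$$
\langle\mathcal E'(0,u_0^\varepsilon),v\rangle+\langle\beta_\varepsilon(0,B(0)u_0^\varepsilon),B(0)v\rangle=0\quad\text{for all }v\in V, \tag{3.1}
$$
and $E_s$ and $\mathcal L$ are formed at $u_0^\varepsilon$.

Write $\zeta_0=B(0)u_0^\varepsilon$. As in (B\*1) of [8], let the Gateaux derivative $\beta_\varepsilon'(s,r\zeta_0)\in\mathscr L(H,H^*)$ exist and be continuous in $r\in[0,1]$. Define
$$
\langle\beta_s^\star\zeta,\eta\rangle:=\int_0^1\langle\beta_\varepsilon'(s,r\zeta_0)\eta,\zeta\rangle\,dr,
$$
so that
$$
\langle\beta_s^\star\zeta,\zeta_0\rangle=\langle\beta_\varepsilon(s,\zeta_0)-\beta_\varepsilon(s,0),\zeta\rangle. \tag{3.2}
$$
Put $C_s:=B(s)^*\beta_s^\star B(s)$ and $c_s:=B(s)^*\beta_\varepsilon(s,0)$. We assume:

**(P1)** $E_s$ and $\beta_s^\star$ are symmetric, and $E_s+C_s$ is coercive uniformly in $s\in I$.

**(P2)** $B(s)$ and $\beta_s^\star$ have right derivatives $\dot B$ and $\dot\beta^\star$ at $0$ in operator norm. For every $v\in V$, the function $s\mapsto\langle c_s,v\rangle$ has a right derivative at $0$.

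The penalized Lagrangian is
$$
\mathcal L^\varepsilon(s,u,v):=\mathcal L(s,u,v)-\langle C_su+c_s,v\rangle.
$$
It has the form (2.1) with
$$
A_s=E_s+C_s,\qquad b_s=\mathcal E'(s,0)+c_s,\qquad F_s=\mathcal J(s,M\cdot).
$$
By (2.5), (3.1) and (3.2), its state at $s=0$ is $u_0^\varepsilon$. We denote its states, adjoint states, objective and saddle value by $u_s^\varepsilon$, $v_s^\varepsilon$, $j(\varepsilon,s)$ and $l(\varepsilon,s)$.

**Theorem 3.1** ([8, Theorem 3.1], corrected)**.** *Assume (P1), (P2), (J1) and (J2). Let (J4) and the first half of (L1) for $\mathcal L$ hold along $(u_s^\varepsilon,v_s^\varepsilon)$. Then $(u_0^\varepsilon,v_0^\varepsilon)$ is the unique saddle point of $\mathcal L^\varepsilon$ at $s=0$, and, with $B=B(0)$,*
$$
\begin{aligned}
\partial_+j(\varepsilon,0)&=\partial_+l(\varepsilon,0)=\frac{\partial\mathcal L^\varepsilon}{\partial s}(0,u_0^\varepsilon,v_0^\varepsilon)\\
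&=\frac{\partial\mathcal L}{\partial s}(0,u_0^\varepsilon,v_0^\varepsilon)-\langle\dot\beta^\star Bu_0^\varepsilon,Bv_0^\varepsilon\rangle-\langle\beta_0^\star\dot Bu_0^\varepsilon,Bv_0^\varepsilon\rangle\\
&\quad-\langle\beta_0^\star Bu_0^\varepsilon,\dot Bv_0^\varepsilon\rangle-\frac d{ds}\langle\beta_\varepsilon(s,0),B(s)v_0^\varepsilon\rangle\Big|_{s=0}.
\end{aligned} \tag{3.3}
$$

*Proof.* Assumptions (H1)–(H3) hold for $\mathcal L^\varepsilon$ by hypothesis and the product rule. Lemma 2.2 and the mean value theorem, used as in Theorem 2.2, give the inequality (H4) for the summand $\mathcal L$ along $u_s^\varepsilon$.

The increment of the other summand is the negative of
$$
\langle(C_s-C_0)u_0^\varepsilon+c_s-c_0,v_0^\varepsilon\rangle+\langle(C_s-C_0)(u_s^\varepsilon-u_0^\varepsilon),v_0^\varepsilon\rangle.
$$
The first term, divided by $s$, converges by (P2). The second is $O(s^2)$ by (P2) and Lemma 2.1. Hence (H4) holds for $\mathcal L^\varepsilon$. Theorem 2.1, Lemma 2.2 and the product rule give (3.3). $\square$

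**Remark 3.1.** The two corrections are as follows.

(a) The first part of (P2) is weaker than (L2), (L3) of [8]. The second part is missing there, as is the last term of (3.3) in [8, (3.19)]. The term is included in the application [8, (F.4)].

(b) The proof in [8, Appendix D] relies on the coercivity in (P1), which is meant to follow from (E\*3) and (B\*3). After cancelling its linear term as above, (B\*3) reads
$$
\langle\beta_s^\star\zeta,\zeta\rangle\ge(\underline b^\star-\underline a^\star)\,\underline b^{-2}\|\zeta\|^2,
$$
where $\underline b^\star>0$ and $0<\underline b\le\|B(s)\|\le\overline b$. If $\underline b^\star\ge\underline a^\star$, this gives coercivity with constant $\underline a^\star$. Otherwise $\underline b$ must be replaced by $\overline b$, and the constant is $\underline b^\star$.

## 4. Shape derivative for a breaking line

Let $\Omega^\pm\subset\mathbb R^2$ be disjoint bounded Lipschitz domains separated by a curve $\Sigma$. The rest of their boundary is split into $\Gamma^{\rm D}$ and $\Gamma^{\rm N}$, and observations are made on $\Gamma^{\rm O}\subset\Gamma^{\rm N}$. Let $V$ consist of the functions in $H^1(\Omega^+\cup\Omega^-)$ that vanish on $\Gamma^{\rm D}$, and let $[\![u]\!]$ be the jump across $\Sigma$. The Poincaré and trace inequalities are taken in the form
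$$
\|\nabla u\|_{L^2}^2\ge K_{\rm P}\|u\|_V^2,\qquad\|[\![u]\!]\|_{L^2(\Sigma)}^2\le2K_{\rm tr}^2\|u\|_V^2.
$$

Let the cohesion energy $\alpha\in C^2(\mathbb R)$ satisfy $|\alpha''|\le K_{\alpha2}$. Let the penalty $\beta_\varepsilon\in C^1(\mathbb R)$ have a bounded nonnegative derivative, as does the mollified minimum in [8, (3.6)]. Put $\gamma=\alpha'+\beta_\varepsilon$. For the Lamé parameter $\mu>0$ we impose the smallness condition of [8]:
$$
a_0:=\mu K_{\rm P}-2K_{\alpha2}K_{\rm tr}^2>0. \tag{4.1}
$$
For a traction $g\in L^2(\Gamma^{\rm N})$, the penalty equation is
$$
\mu\int_{\Omega^\pm}\nabla u^\top\nabla v\,dx+\int_\Sigma\gamma([\![u]\!])[\![v]\!]\,dS=\int_{\Gamma^{\rm N}}gv\,dS\quad\text{for all }v\in V.
$$
Its operator is Lipschitz and, by (4.1), strongly monotone. Thus it has a unique solution $u_0$. The coefficient $k:=\int_0^1\gamma'(r[\![u_0]\!])\,dr$ belongs to $L^\infty(\Sigma)$ and satisfies
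$$
k\ge-K_{\alpha2},\qquad k[\![u_0]\!]+\gamma(0)=\gamma([\![u_0]\!]). \tag{4.2}
$$

The geometry is moved by maps $\phi_s$ with $\phi_0={\rm id}$ and $\phi_s-{\rm id}=s\Lambda+o(s)$ in $W^{1,\infty}(\mathbb R^2)^2$. Let $\tau$ be the unit tangent to $\partial\Omega^\pm$ and ${\rm div}_\tau\Lambda=\tau^\top\partial_\tau\Lambda$. The change of variables produces the factors
$$
\begin{aligned}
Q_s&:=\det(\nabla\phi_s)(\nabla\phi_s)^{-1}(\nabla\phi_s)^{-\top}={\rm Id}+s\dot Q+o(s)&&\text{in }L^\infty(\Omega^\pm),\\
\omega_s&:=|\partial_\tau\phi_s|=1+s\,{\rm div}_\tau\Lambda+o(s)&&\text{in }L^\infty(\partial\Omega^\pm),
\end{aligned} \tag{4.3}
$$
where $\dot Q=({\rm div}\Lambda)\,{\rm Id}-\nabla\Lambda-\nabla\Lambda^\top$.

For the traction and the measurement $z\in L^2(\Gamma^{\rm O})$, both defined near these curves, we assume
$$
\begin{aligned}
g\circ\phi_s&=g+s\Lambda^\top\nabla g+o(s)&&\text{in }L^2(\Gamma^{\rm N}),\\
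z\circ\phi_s&=z+s\Lambda^\top\nabla z+o(s)&&\text{in }L^2(\Gamma^{\rm O}).
\end{aligned} \tag{4.4}
$$
Such expansions are also used in [8, Appendix F]. The $H^1$ regularity listed in [8] does not by itself define the traces of $\nabla g$ and $\nabla z$.

The condition $g,z\in H^2(\mathbb R^2)$ is sufficient for (4.4). For smooth data this is Taylor's formula. Integrating $\nabla g$ along the segment from $x$ to $\phi_s(x)$ and applying the trace theorem gives $\|g\circ\phi_s-g\|_{L^2(\Gamma^{\rm N})}\le Cs\|g\|_{H^2}$, and likewise for $z$. The general case follows by density.

With a perimeter weight $\rho\ge0$, the Lagrangian [8, (4.35)] is (2.1) for
$$
\begin{aligned}
F_s(u)&=\frac12\int_{\Gamma^{\rm O}}(u-z\circ\phi_s)^2\omega_s\,dS+\rho\int_\Sigma\omega_s\,dS,\\
\langle A_su,v\rangle&=\mu\int_{\Omega^\pm}\nabla u^\top Q_s\nabla v\,dx+\int_\Sigma k[\![u]\!][\![v]\!]\,\omega_s\,dS,\\
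\langle b_s,v\rangle&=\int_\Sigma\gamma(0)[\![v]\!]\,\omega_s\,dS-\int_{\Gamma^{\rm N}}(g\circ\phi_s)v\,\omega_s\,dS.
\end{aligned}
$$

**Theorem 4.1** ([8, Theorem 4.1])**.** *In this setting, assume (4.1) and (4.4). Then $j(\varepsilon,s)=F_s(-A_s^{-1}b_s)$ is defined for small $s$, and*
$$
\begin{aligned}
\partial_+j(\varepsilon,0)={}&\int_{\Gamma^{\rm O}}\Big(\tfrac12{\rm div}_\tau\Lambda\,(u_0-z)^2-\Lambda^\top\nabla z\,(u_0-z)\Big)dS-\mu\int_{\Omega^\pm}\nabla u_0^\top\dot Q\,\nabla v_0\,dx\\
&+\int_{\Gamma^{\rm N}}\big(g\,{\rm div}_\tau\Lambda+\Lambda^\top\nabla g\big)v_0\,dS+\int_\Sigma{\rm div}_\tau\Lambda\,\big(\rho-\gamma([\![u_0]\!])[\![v_0]\!]\big)dS.
\end{aligned} \tag{4.5}
$$
*Here $v_0\in V$ is the unique solution of*
$$
\mu\int_{\Omega^\pm}\nabla u^\top\nabla v_0\,dx+\int_\Sigma k[\![u]\!][\![v_0]\!]\,dS=\int_{\Gamma^{\rm O}}(u_0-z)u\,dS\quad\text{for all }u\in V.
$$

*Proof.* By (4.1) and (4.2), $A_0$ is coercive with constant $a_0$, and $A_0u_0+b_0=0$. By (4.3), $A_s\to A_0$ in norm, so (H1) holds after shortening $I$.

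Inserting (4.3) and (4.4) into $L$ gives
$$
L(s,u,v)=L(0,u,v)+s\dot L(u,v)+o(s), \tag{4.6}
$$
uniformly on bounded subsets of $V^2$. Here $\dot L(u,v)$ is the right-hand side of (4.5) with $u$, $v$ and $k[\![u]\!]+\gamma(0)$ in place of $u_0$, $v_0$ and $\gamma([\![u_0]\!])$. It is continuous on $V^2$.

Thus (H2) holds, and $u_s\to u_0$ by Lemma 2.1. This convergence gives (H3), since $F_s$ is convex and $\langle F_s'(u_s),w\rangle=\int_{\Gamma^{\rm O}}(u_s-z\circ\phi_s)w\,\omega_s\,dS$. Together with (4.6) it also gives (H4). Theorem 2.1 and (4.2) yield (4.5). $\square$

**Remark 4.1.** In Theorems 2.2, 3.1 and 4.1, as in [8], the perturbed state solves the *linearized* equation. In general it differs at first order from the solution of the perturbed nonlinear equation. For $\mathcal E'(s,u)=u+u^3-2-s$ on $\mathbb R$, the former is $1+s/2$ and the latter is $1+s/4+o(s)$.

## Appendix A. Necessity of the corrections in Remark 3.1

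Take $V=H=X=\mathbb R$, $M=B(s)=1$, $\mathcal J(s,z)=z^2/2$ and $p(\zeta)=-(\min(\zeta,0)/\varepsilon)^2$. In both examples $\mathcal L$ is independent of $s$, and the assumptions of [8, Theorem 3.1] hold as printed at the indicated reference solution.

(a) Let $\mathcal E=u^2/2-u$ and $\beta_\varepsilon(s,\zeta)=p(\zeta)+c(s)$, where $c$ is bounded and continuous with $c(0)=0$. Then
$$
u_0^\varepsilon=1,\qquad\beta_s^\star=0,\qquad j(\varepsilon,s)=\tfrac12(1-c(s))^2.
$$
Formula (3.19) of [8] gives the value $0$. For $c(s)=s$ the derivative is $-1$, in agreement with (3.3). For $c(s)=s\sin(1/s)$ it does not exist.

(b) Let $\mathcal E=u^2/2$ and $\beta_\varepsilon(s,\zeta)=p(\zeta)-\varepsilon\chi(\zeta/\varepsilon)$, where $\chi\in C_c^\infty(0,2)$, $0\le\chi\le1$ and $\chi(1)=1$. Then $u_0^\varepsilon=\varepsilon$ solves (3.1), with $E_s=1$ and $\beta_s^\star=-1$. Assumption (B\*3) holds with $\underline a^\star=1$ and $\underline b^\star=\underline b=1/2$. However, $E_s+C_s=0$, and the adjoint equation at $u_0^\varepsilon$ becomes $0=\varepsilon$.
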